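# Unconditional Near-Quadratic Lower Bounds for Loading Networks with Look-Up, Logistic or Rectified Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Judd proved that it is *NP*-complete to decide whether a given feed-forward network of look-up tables can perform a given task. We show that this problem is complete for nondeterministic time $n^2(\log n)^{O(1)}$ under quasi-linear reductions. Consequently, with no unproved assumption, random-access machines need worst-case time $s^2/(\log s)^{O(1)}$ on instances of $s$ bits. For nondeterministic machines this is tight up to logarithmic factors. The bound holds even when the task is the complete truth table of one Boolean function. We prove the same lower bound for deep networks of logistic nodes, and of rectified linear nodes, with unrestricted real weights, binary data and one output.

## 1 Introduction

To *load* a network is to choose its node functions so that it reproduces given data. Judd [12] formalized this problem and asked for the least worst-case time $g(s)$ in which instances of size $s$ can be decided. He proved *NP*-hardness for several families of node functions. Later work extended this to very small or very regular networks [5,19], and showed that problems with real weights are complete for existential theories of the reals [1,4,10].

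For look-up, logistic and rectified nodes, these theorems bound $g$ only under unproved hypotheses. The same gap exists throughout the theory of *NP*-completeness. Karp's 21 problems are all solvable in nondeterministic linear time on a random-access machine (RAM), so the hierarchy theorems give no superlinear bound for them; see [6]. Satisfiability is known to need time $n^{1.8}$, but only when space is limited to $n^{o(1)}$ [20]. Grandjean [8] showed that an *NP*-complete problem about automata is not solvable in linear time on deterministic Turing machines. Polynomial bounds are known for certain pebble games in *P* [2], but natural examples are scarce [16].

This paper proves that $g(s)$ is at least nearly quadratic for two of Judd's families, exactly as he defined them. For look-up tables it also determines the nondeterministic complexity. Judd's proof of membership in *NP* does some work for every pair of a node and a data item, and we show that this amount of work is essentially necessary. *NP*-complete languages with such bounds can be manufactured by diagonalization, but we know of no earlier example among problems posed for independent reasons.

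The closest earlier work concerns dependency-quantified Boolean formulas. Their satisfiability problem is *NEXP*-complete [14], and is equivalent to filling in black boxes within a fixed circuit [7]. We use such formulas as an intermediate step. The new difficulty is that a loading instance cannot fix any gate, and its specification is an explicit list. About $N$ response bits must therefore enforce $N^2$ constraints, through gates that are all chosen by the solver.

Section 2 gives definitions and Section 3 states the results. Section 4 examines possible ways around the bound, and Section 5 describes its limits. Proofs are in the appendix.

## 2 A Formal Setting

### 2.1 Tasks and Architectures

An *architecture* $A$ is a directed acyclic graph made of *input posts* and *nodes*, with designated outputs. We write $|A|$ for its number of vertices plus edges. A *task* $T$ is a list of $t$ *items*. Each item pairs a binary *stimulus*, one bit per input post, with a *response*, one symbol from $\{0,1,*\}$ per output. The symbol $*$ imposes no requirement.

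### 2.2 Node Functions

As in [12], LUFns is the set of all Boolean functions, LSFns is the set of linear threshold functions, and SAFns is the set of AND gates with optional inverters on the inputs and output.

Given $E:\mathbb R\to\mathbb R$, an *$E$-node* with inputs $\alpha_i$ outputs $E(e)$, where $e=w_0+\sum w_i\alpha_i$ is its *activation*. The weights are arbitrary reals. Again as in [12], an output agrees with 1 if it is at least 0.9, and with 0 if it is at most 0.1.

A function $\psi\ge0$ is *log-concave* if $\psi(\theta p+(1-\theta)p')\ge\psi(p)^\theta\psi(p')^{1-\theta}$ for all $p,p'$ and $0<\theta<1$. We call $E$ *admissible* if:

- **(E1)** $E$ is continuous and nondecreasing, tends to 0 at $-\infty$, reaches 0.9, and has a nonzero derivative somewhere.
- **(E2)** $E$ is log-concave. In addition, either $E$ is convex, or $E$ is bounded and $\sup E-E$ is log-concave.

The logistic function $1/(1+e^{-p})$ is admissible; it gives Judd's family LLFns. The rectifier $\max(0,p)$ and the ramp $\min(1,\max(0,p))$ are admissible too.

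### 2.3 The Problem and the Machine

A *configuration* assigns a permitted function to each node. $Perf_{\mathcal F}$ is the set of pairs $(A,T)$ for which some configuration from $\mathcal F$ agrees with every item. For $E$-nodes we write $Perf_E$. The size $s$ of an instance is its length in bits, with the graph given as a list and the items written in full.

The notation $\tilde O$ hides powers of a logarithm. Our RAMs have a fixed standard instruction set and words of length logarithmic in the running time. $\mathrm{NTIME}(\tau)$ refers to multitape Turing machines, and

$$\mathrm{NQuad}=\bigcup_{c}\mathrm{NTIME}(n^2\log^c n).$$

A *quasi-linear reduction* is a many-one reduction computed by a deterministic RAM in time $\tilde O(n)$.

## 3 The Quadratic Cost of Loading

**Theorem 1** *$Perf_{LUFns}$ is complete for* NQuad *under quasi-linear reductions. Hardness holds for architectures with one output, depth $O(\log s)$ and fan-in $O(\log s)$, with a complete truth table as the task.*

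**Theorem 2** *For every admissible $E$, $Perf_E$ is hard for* NQuad *under quasi-linear reductions. Hardness holds with one output, $O(\log s)$ input posts and no $*$ in the responses.*

**Corollary 3** *There is a constant $c$ such that no RAM, deterministic or nondeterministic, accepts $Perf_{LUFns}$ in time $O(s^2/\log^c s)$. The same holds for $Perf_E$ with $E$ admissible. Both bounds hold on the restricted instances of the theorems.*

For look-up tables the construction gives two refinements.

**Corollary 4** *Let $\varepsilon>0$.*

*(a) For no constant $C$ does a nondeterministic RAM accept $Perf_{LUFns}$ in time $\tilde O(s+|A|^C+|A|^{1-\varepsilon}t)$. Time $\tilde O(s+|A|t)$ suffices.*

*(b) Let $0<\gamma\le1$ be rational. No nondeterministic RAM accepts $Perf_{LUFns}$, restricted to fan-in at most $\gamma\log_2s$, in time $O(s^{1+\gamma-\varepsilon})$.*

The reductions spread a computation of length about $N^2$ over a table with $N$ rows and $N$ columns. A row is an item and a column is a small group of nodes. One item checks a whole row, and a binary tree gathers the verdicts into a single bit. A few extra items per tree node ensure that the tree cannot conceal a failed check. With real weights, a failure might also be offset by an unusually low signal elsewhere. We prevent this by using log-concavity to certify, from binary responses alone, that a hidden signal is close to its infimum.

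## 4 Why the Bound is Hard to Escape

- *"Perhaps P equals NP."* The bound would still hold. It also allows unlimited memory.

- *"We will call a satisfiability solver."* Satisfiability is in nondeterministic quasi-linear time. By Corollary 3, no many-one reduction from these loading problems to satisfiability runs in time $O(s^{2-\varepsilon})$. Judd's linear-time reduction in the other direction therefore has no comparably efficient converse.

- *"We will use random restarts."* A randomized procedure that never falsely reports success is a nondeterministic machine, so it is covered.

- *"We will analyse the architecture before the data arrive."* This possibility was raised in [12]. By Corollary 4(a), polynomial-time preparation cannot bring the cost per item down to $|A|^{1-\varepsilon}$ for look-up tables.

- *"Our nodes have small tables."* By Corollary 4(b), tables with $s^{0.01}$ entries already force polynomially superlinear time.

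- *"Our tasks leave nothing unspecified."* Neither do those of Theorem 1.

## 5 Why the Bound is Not the Last Word

One expects the deterministic complexity to be far above quadratic. Theorem 1 says exactly what a proof of that would require. For $\gamma\ge1$, $Perf_{LUFns}$ has a deterministic RAM algorithm of time $\tilde O(s^\gamma)$ if and only if every language in NQuad has one. The same equivalence holds for time $2^{\tilde O(s^\gamma)}$. Exhaustive search takes time $2^{\tilde O(s^2)}$, so lowering the exponent 2 for loading would lower it for all of NQuad.

Our theorems do not cover Judd's other two Boolean families, and a standard argument suggests why.

**Proposition 5** *$Perf_{SAFns}$ and $Perf_{LSFns}$ have certificates of $\tilde O(s)$ bits that can be checked in polynomial time. They are therefore decidable in time $2^{\tilde O(s)}$.*

Judd took his results as evidence that the choice of node functions does not affect the difficulty of loading. At a finer scale it appears to matter. Unless all of NQuad is decidable in time $2^{\tilde O(n)}$, look-up and logistic nodes are strictly harder to load than threshold nodes.

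There are further limits. The networks of Theorem 2 are very deep, and the solutions we construct store nearly $s$ bits in a single weight. That theorem says nothing about shallow networks or short weights, and we prove no matching upper bound for it. All our bounds are for the worst case, and they do not cover randomized algorithms with two-sided error.

## 6 Conclusions

Loading look-up, logistic or rectified networks provably takes nearly quadratic time. For look-up tables, Judd's method of guessing and checking is optimal among nondeterministic algorithms up to logarithmic factors. It remains open whether comparable unconditional bounds hold for threshold nodes, or for networks of constant depth.

## Appendix

We use three published facts.

- **(F1)** [9] There is a constant $c_0$ such that a nondeterministic RAM running in time $\tau(n)\ge n$ can be simulated by a nondeterministic multitape Turing machine in time $O(\tau\log^{c_0}\tau)$.
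- **(F2)** [18] If $\tau_2$ is time-constructible and $\tau_1(n+1)=o(\tau_2(n))$, then $\mathrm{NTIME}(\tau_2)\not\subseteq\mathrm{NTIME}(\tau_1)$.
- **(F3)** [3] Write $i^{(d)}$ for the string $i$ with bit $d$ inverted. Every permutation of $\{0,1\}^\ell$ is a composition of $2\ell-1$ stages, with $d=1,2,\dots,\ell,\dots,2,1$ in turn, where a stage exchanges some of the pairs $\{i,i^{(d)}\}$ and fixes all other strings.

### Systems

A *system* has *coordinates* $x_1,\dots,x_k$, a set of *unknowns*, and a set of clauses. Each unknown $u$ has a *scope* $D_u\subseteq\{1,\dots,k\}$. A clause is a disjunction of literals of unknowns and coordinates. A *solution* $\Omega$ gives each $u$ a Boolean function $\Omega_u(x)$, depending only on the coordinates in $D_u$, so that every clause is true at every $x\in\{0,1\}^k$. The *size* of a system is its number of unknowns, clauses and literal occurrences.

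A system is *normal* if:

- each scope omits at most one coordinate;
- each unknown has a colour from $\{1,2,3\}$, and each clause has at most one literal of each colour and at most one of each coordinate;
- the number of clauses is a power of two.

The first lemma adapts the sorting argument of [9] and the routing technique of [15,11].

**Lemma 6** *Let $L\in\mathrm{NTIME}(\tau)$ with $\tau(n)\ge n$. There is a constant $C$ with the following property. Given a string $\alpha$ of length $n$, and $m,k\ge1$ with $2^m\ge n$ and $2^{m+k}\ge C\tau(n)$, one can construct a normal system with $k$ coordinates that is solvable iff $\alpha\in L$. The time taken and the size are $2^m(m+k)^{O(1)}$, and there are at least $2^m$ unknowns.*

Proof: Put $\ell=m+k$. Identify $i\in\{0,1\}^\ell$ with an integer, and split it as $i=(j,x)$ with $j\in\{0,1\}^m$ and $x\in\{0,1\}^k$. A *bit array* $B$ consists of $2^m$ unknowns $B_j$ of full scope. Its entry $B[i]$ is the value of $B_j$ at $x$. An *array* is a tuple of $O(\ell)$ bit arrays.

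Each of the following conditions can be expressed with $2^m\ell^{O(1)}$ clauses, in the sense that it holds iff some fresh unknowns can be chosen to satisfy those clauses.

*(a) For every $i$, a given circuit of size $\ell^{O(1)}$ accepts $i$ together with the $i$-th entries of given arrays.* For each $j$, take a copy of the circuit with $j$ hard-wired. Give each gate, of fan-in at most two, an unknown of full scope. Write the usual clauses defining the gates and asserting the output.

*(b) $B'[i]=B[i^{(d)}]$ for every $i$.* Work with one bit array at a time. If $d$ is a position in $j$, equate $B'_j$ with $B_{j^{(d)}}$. If it is the position of a coordinate $x_\nu$, introduce $U_j^0,U_j^1$ with scopes omitting only $\nu$. For $c=0,1$ require

$$x_\nu=c\ \Longrightarrow\ (B_j=U_j^c\ \text{ and }\ B'_j=U_j^{1-c}).$$

*(c) $B'$ is a rearrangement of $B$.* Use one intermediate array for each stage of (F3). For a stage in position $d$, introduce a bit array $S$ with $S[i]=S[i^{(d)}]$. Require the new entry $i$ to be the old entry $i$ if $S[i]=0$, and the old entry $i^{(d)}$ otherwise. This needs only (a) and (b).

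*(d) $B'[i]=B[i+1\bmod 2^\ell]$ for every $i$.* Require the array with entries $(i+1\bmod2^\ell,\,B'[i])$ to be a rearrangement of the array with entries $(i,B[i])$.

In addition, one bit of one entry can be fixed by a single clause of $k+1$ literals.

Modify a machine for $L$ so that it starts with blank tapes. It nondeterministically writes a string, one bit per step, executes an instruction that ends the writing, rewinds, and runs as before. After accepting it idles. For suitable $C$, we have $\alpha\in L$ iff there is a run of $2^\ell$ steps that ends in the accepting state and whose first $n+1$ instructions write $\alpha$ and end the writing.

Take an array whose entry $i$ gives the head positions and the instruction at step $i$. An instruction specifies the old and new states, the symbols read and written, and the moves. Fix the first $n+1$ instructions. By (a) and (d), require that all instructions are legal, that the initial state and positions are correct, that states and positions of successive entries match, and that the last state accepts.

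It remains to check the symbols read. For each tape, form the array of records

$$(\text{position},\ i,\ \text{symbol read},\ \text{symbol written}).$$

Using (a), (c) and (d), require a rearrangement of it to be increasing in $(\text{position},i)$. In that order, require each record to read what the preceding record wrote if their positions are equal, and to read a blank otherwise. The first record must read a blank. These conditions hold exactly for genuine runs.

Every clause so far has at most three literals of unknowns. Replace each unknown by three copies, one of each colour, with clauses equating them. Use colour $c$ for the $c$-th unknown literal in each old clause. Merge repeated coordinate literals and discard clauses containing opposite ones. Finally, repeat clauses to reach a power of two. □

### Demands

A *demand instance of height $h$* is an architecture with $2^h$ distinguished nodes $o_w$, $w\in\{0,1\}^h$, together with a list of demands. The distinguished nodes feed no other node and are called *sinks*. For a stimulus $\sigma$ there are two kinds of demand:

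- $(\sigma,w,1)$, with $|w|=h$, says that $o_w$ is *high* on $\sigma$;
- $(\sigma,w,0)$, with $|w|\le h$, says that every sink whose index begins with $w$ is *low* on $\sigma$.

For LUFns, high and low mean value 1 and value 0. For $E$-nodes they mean positive and negative activation.

At height 0 the demands form a task with one output. For $E$-nodes the two notions of success are equivalent. Scaling the weights of the sink turns correct signs into agreement. Conversely, since $E$ is nondecreasing, shifting its bias turns agreement into correct signs. If some stimulus is demanded both high and low, the reduction outputs a fixed unperformable instance instead.

When new input posts are added, $\sigma+X$ denotes the extension of $\sigma$ in which exactly the new posts in $X$ equal 1. The all-zero stimulus is $\mathbf 0$.

### Look-up tables

**Lemma 7** *From a normal system of size $M$, with $k$ coordinates and $2^h$ clauses, one obtains an equivalent LUFns demand instance of height $h$. It has $|A|=O(kM)$, $2k+4$ input posts, $2^h$ high demands and $O(2^h+2^k)$ low demands.*

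Proof: The construction extends that of [12, Theorem 1]. The input posts are $a$, $b_1,b_2,b_3$, $x_1,\dots,x_k$ and $x'_1,\dots,x'_k$. Write a stimulus as $(a,b,x,x')$.

An unknown $u$ of colour $c$ becomes a node reading $a$, $b_c$, and $x_i$ for $i\in D_u$. Index the clauses as $C_w$. The sink $o_w$ reads the nodes of the unknowns in $C_w$, and reads $x'_i$ for each coordinate $x_i$ in $C_w$.

Choose $\beta_w\in\{0,1\}^3$ and $\xi_w\in\{0,1\}^k$ so that $C_w$ is false when its unknown of colour $c$ equals bit $c$ of $\beta_w$ and the coordinates equal $\xi_w$. The *tests* for $C_w$ demand that

$$
\begin{aligned}
&o_w\text{ is high on }(0,\beta_w,0^k,\xi_w),\\
&o_w\text{ is low on }(0,\beta_w^{(c)},0^k,\xi_w)\text{ for each colour }c\text{ occurring in }C_w.
\end{aligned}\tag{1}
$$

The *runs* demand, for each $x$, that all sinks be low on $(1,000,x,x)$. Each run is a single demand, with empty prefix.

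proof ($\exists F\Leftarrow\exists\Omega$): Let node $u$ output $b_c$ if $a=0$ and $\Omega_u(x)$ if $a=1$. Let $o_w$ output 1 iff its inputs falsify $C_w$. All demands are met.

proof ($\exists F\Rightarrow\exists\Omega$): Suppose $u$ has colour $c$ and occurs in $C_w$. Inverting $b_c$ can change no input of $o_w$ other than $u$. By (1), $f_u(0,0,0\dots0)\ne f_u(0,1,0\dots0)$. Complementing $f_u$ if necessary, and compensating at the nodes that read it, we may assume $f_u(0,b_c,0\dots0)=b_c$.

Set $\Omega_u(x)=f_u(1,0,x|_{D_u})$. If $C_w$ were false at $x$, then in the run for $x$ the sink $o_w$ would receive the same inputs as in its high test. That would violate the run. □

**Lemma 8** *An LUFns demand instance of height $h\ge1$ can be turned into an equivalent one of height $h-1$. This adds four input posts, $O(2^h)$ nodes and edges, one low demand for each old high demand, and $O(2^h)$ further demands.*

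Proof: Add input posts $y_0,y_1,z_0,z_1$. For $|w|=h-1$ and $c\in\{0,1\}$, let the old sink $o_{wc}$ also read $y_c$ and $z_c$. A new sink $o_w$ reads its two *children* $o_{w0}$ and $o_{w1}$. Replace the demands as follows, where $v$ is any prefix shorter than $h$.

| old demand | new demands |
|---|---|
| $(\sigma,wc,1)$ | $(\sigma+\{y_c\},w,1)$ and $(\sigma+\emptyset,w,0)$ |
| $(\sigma,wc,0)$ | $(\sigma+\{y_c\},w,0)$ |
| $(\sigma,v,0)$ | $(\sigma+\{y_0,y_1\},v,0)$ |

Also demand that each $o_w$ be low on $\mathbf 0+\emptyset$, and high on $\mathbf 0+X$ for the three nonempty $X\subseteq\{z_0,z_1\}$.

Given an old solution, replace the function $f$ of $o_{wc}$ by

$$(f\wedge y_c)\vee z_c,\tag{2}$$

and let $o_w$ be OR. This meets the new demands.

Conversely, take a new solution. Switching on $z_c$ from $\mathbf 0+\emptyset$ changes $o_w$ and can affect only child $c$, so it changes that child. The four added demands therefore present all four input pairs to $o_w$, and exactly one pair gives 0. After complementing children as needed, $o_w$ is OR.

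Give $o_{wc}$, in the old architecture, its function restricted to $y_c=1$, $z_c=0$. The old low demands hold because a low OR has low inputs. For an old high demand, the other child is low on $\sigma+\emptyset$. It does not read $y_c$, so it is still low on $\sigma+\{y_c\}$. Hence $o_{wc}$ is high there. □

Applying Lemma 7, and then Lemma 8 $h$ times, gives a task with one output and no $*$. The number of high demands stays $O(2^h)$ throughout. The result has

$$|A|=O(kM),\quad t=O(2^k+(h+1)2^h),\quad \text{depth}\le h+2,\quad \text{fan-in}\le k+5,\tag{3}$$

and $O(k+h)$ input posts.

**Lemma 9** *Let $(A,T)$ be an LUFns instance with one output node, no $*$, and $q$ input posts. It is equivalent to an instance whose task is a complete one-output truth table with $O(tq^4)$ entries. The architecture grows by $O(q\log t)$, its depth grows by $O(\log q)$, and the new nodes have fan-in $O(\log t)$.*

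Proof: We may assume both responses occur, since otherwise the instance is trivially performable. Delete every input post that is constant over $T$. Index the items, with repetition, by all strings $\eta$ of length $\lceil\log_2t\rceil$. Make the bits of $\eta$ the input posts, and turn each old input post into a node that reads all of them.

To each of these nodes, and to the old output, attach a sink that reads only that node. Repeat sinks until their number is a power of two, say $2^{h'}=O(q)$. On each stimulus $\eta$, demand of every sink the value that item $\eta$ prescribes for the post or output it reads.

Each sink must take both values, so it computes the identity or negation. Thus the nodes that the sinks read take their prescribed values up to complementation, which can be absorbed into the node functions. Hence this demand instance is equivalent to $(A,T)$.

Apply Lemma 8 $h'$ times. Every original sink is prescribed on every $\eta$. Starting from those prescribed functions, repeated use of (2) and OR defines an explicit function $f^*$ of all $\lceil\log_2t\rceil+4h'$ input bits. The final demands are entries of its table.

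Take the whole table of $f^*$ as the task. If $(A,T)$ is performable, the solution built in Lemma 8 computes $f^*$. Conversely, a network computing $f^*$ meets the final demands, so $(A,T)$ is performable. □

**Proof of Theorem 1.** For membership, guess the value of each node on each item and check the responses. At each node, sort the $t$ input vectors and check that equal vectors received equal values. This takes RAM time $\tilde O(s+|A|t)=\tilde O(s^2)$. Now apply (F1).

For hardness, let $L\in\mathrm{NTIME}(\tau)$ with $\tau=n^2\log^cn$. Use Lemma 6 with $m=k=\lceil\frac12\log_2(C\tau)\rceil$. Then $M$, $2^h$ and $2^k$ are all $\tilde O(n)$. By (3) and Lemma 9, the final instance has the stated form and size $\tilde O(n)$. Each step lists its output in time $\tilde O(n)$. □

### Real-valued nodes

The next lemma, and the storage of many bits in one weight in Lemma 11, follow Koiran and Sontag [13].

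An *ideal network* has two kinds of gate, each applied to an affine combination $p$ of its inputs. A *linear gate* outputs $p$. A *step gate* outputs 1 if $p>0$ and 0 if $p<0$. The *expansion* of an ideal network replaces each linear gate by one $E$-node, and each step gate by two $E$-nodes, the second reading only the first.

**Lemma 10** *Fix an ideal network and finitely many stimuli on which no step gate has $p=0$. For every $\varepsilon>0$, the expansion has weights such that, on these stimuli, each gate's value is within $\varepsilon$ of a fixed affine function of the value of its last node.*

Proof: Choose $p_1,p_2$ with $\kappa=E(p_1)>0$ and $E'(p_2)\ne0$. As $d\to\infty$,

$$d\,\bigl(E(p_2+p/d)-E(p_2)\bigr)/E'(p_2)\to p$$

uniformly on bounded sets. This handles a linear gate.

For a step gate use $E(p_1-d'E(-dp))/\kappa$. Given $\delta>0$, choose $d'>0$ with $E(p_1-d'\kappa)<\varepsilon\kappa$. Then choose $d>0$ with $d\delta\ge p_1$ and $E(p_1-d'E(-d\delta))>(1-\varepsilon)\kappa$. The error is below $\varepsilon$ whenever $|p|\ge\delta$.

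Now use induction on the number of gates. Approximate the last gate to within $\varepsilon/2$ on a neighbourhood of its finitely many true arguments. Then approximate the earlier gates closely enough, absorbing their affine corrections into its weights. □

**Lemma 11** *From a normal system of size $M$, with $k$ coordinates and $2^h$ clauses, one obtains an equivalent demand instance for $E$-nodes of height $h+3$. It has $|A|=O(M+k^22^k)$, $2k+4$ input posts, $2^h$ high demands and $O(2^h+2^k)$ low demands.*

Proof: Use the input posts and the strings $\beta_w,\xi_w$ of Lemma 7. There are at most $k+1$ scopes. For a scope $D$ with unknowns $u_1,\dots,u_N$, take the expansion of the following gates:

- step gates $I_\xi$ for $\xi\in\{0,1\}^D$, reading $a$ and the posts $x_\nu$ with $\nu\in D$;
- a linear gate $r_0$ reading all the $I_\xi$;
- for $1\le i\le N$, a step gate $v_i$ reading $r_{i-1}$, and a linear gate $r_i$ reading $r_{i-1}$ and $v_i$;
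- for $1\le i\le N$, a step gate $u_i$ reading $v_i$, $a$, and the post $b_c$ of its colour.

Sinks are indexed by strings $\beta w$ with $\beta\in\{0,1\}^3$. The sink indexed by $\beta_ww$ belongs to $C_w$. It reads the gates of the unknowns in $C_w$ and the relevant posts $x'_i$, and it is subject to the tests (1). The other sinks have no inputs. The runs are the demands $((1,\beta,x,x),\beta,0)$ for all $\beta$ and $x$.

proof ($\exists F\Leftarrow\exists\Omega$): Let $I_\xi$ indicate that $a=1$ and $x|_D=\xi$. Put

$$r_0=2^{-N-1}+\sum_\xi I_\xi\sum_{i=1}^N2^{-i}\Omega_{u_i}(\xi),\qquad v_i=[r_{i-1}>\tfrac12],\qquad r_i=2r_{i-1}-v_i.$$

Then $v_i=a\,\Omega_{u_i}(x)$. Moreover $r_{i-1}$ is the binary fraction $0.v_i\dots v_N1$, which is not $\frac12$.

Give the gate $u_i$ the argument $2b_c-1+4v_i-2a$. It outputs $b_c$ when $a=0$ and $\Omega_{u_i}(x)$ when $a=1$. Give the sink of $C_w$ the activation $\frac12$ minus its number of true literals, and give the other sinks activation $-1$. Lemma 10 with $\varepsilon<\frac16$ preserves all these signs.

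proof ($\exists F\Rightarrow\exists\Omega$): As in [12, Theorem 5], we read a truth value from the direction in which an activation moves. Whatever the weights, the last node of gate $u$ outputs a monotone function of $\lambda b_c+\pi(a,x|_{D_u})$, for some constant $\lambda$ and some function $\pi$. If $u$ occurs in a clause, the tests force $\lambda\ne0$. We can then write its value as

$$\phi_u\bigl(b_c+\Delta_u(a,x)\bigr),$$

where $\phi_u$ is monotone, $\Delta_u(0,0^k)=0$, and $\Delta_u$ depends only on $a$ and $x|_{D_u}$. Define $\Omega_u(x)=1$ iff $\Delta_u(1,x)>0$.

Suppose $C_w$ is false at $x$. Compare its sink in the run $(1,\beta_w,x,x)$ with the same sink in its high test. The inputs from $x'$ are equal.

An unknown $u$ of colour $c$ contributes $\chi(b_c+\Delta_u)$ to the activation, where $\chi$ is a constant multiple of $\phi_u$. Let $\beta$ be bit $c$ of $\beta_w$. The tests give $\chi(\beta)>\chi(1-\beta)$, and the falsity of the literal gives $\Omega_u(x)=\beta$.

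If $\beta=1$, then $\chi$ is nondecreasing and $\Delta_u(1,x)>0$. If $\beta=0$, then $\chi$ is nonincreasing and $\Delta_u(1,x)\le0$. In both cases $\chi(\beta+\Delta_u(1,x))\ge\chi(\beta)$. So the activation in the run is at least that in the high test, a contradiction. □

The next lemma lets finitely many comparisons locate the infimum of a hidden signal.

**Lemma 12** *Let $\phi=\lambda E$, with $E$ admissible and $\lambda$ real. Suppose $\omega>0$ and*

$$\phi(p+\delta)<\phi(p)+\omega,\qquad\phi(p+\delta')<\phi(p)+\omega,\qquad\phi(p+\delta+\delta')>\phi(p)+3\omega.$$

*Then $\phi$ is bounded below and $\phi(p)-\inf\phi\le\omega$.*

Proof: Put $p'=p+\delta+\delta'$. If $\delta\delta'\le0$, then $p'$ lies between $p+\delta$ and $p+\delta'$, contradicting monotonicity. So $\theta=\delta'/(\delta+\delta')$ lies in $(0,1)$, and

$$p+\delta=\theta p+(1-\theta)p',\qquad p+\delta'=(1-\theta)p+\theta p'.$$

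If $\phi$ were concave, we would have $\phi(p+\delta)+\phi(p+\delta')\ge\phi(p)+\phi(p')$, contradicting the hypotheses. This excludes $\lambda=0$, and it excludes $\lambda<0$ with $E$ convex.

By (E2), $\phi$ is therefore bounded below and $\psi=\phi-\inf\phi$ is log-concave. With $v=\psi(p)\ge0$,

$$v(v+3\omega)\le\psi(p)\psi(p')\le\psi(p+\delta)\psi(p+\delta')\le(v+\omega)^2.$$

Hence $v\le\omega$. □

**Lemma 13** *Lemma 8 also holds for $E$-nodes with $E$ admissible, with eleven new input posts in place of four.*

Proof: Add input posts $y_c,q_c,q'_c$ for $c=0,1$, and $z_0,\dots,z_4$. Put $Z=\{z_1,z_2,z_3,z_4\}$. The old sink $o_{wc}$ also reads $y_c,q_c,q'_c$. The new sink $o_w$ reads its two children and $z_0,\dots,z_4$. Replace the demands as follows.

| old demand | new demands |
|---|---|
| $(\sigma,wc,1)$ | $(\sigma+(\{y_c\}\cup Z),w,1)$ and $(\sigma+\{z_1\},w,0)$ |
| $(\sigma,wc,0)$ | $(\sigma+\{y_c,z_1\},w,0)$ |
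| $(\sigma,v,0)$ | $(\sigma+\{y_0,y_1,z_1\},v,0)$ |

Each $o_w$ also receives *calibration* demands on stimuli $\mathbf 0+X$, for $c=0,1$ and $i=2,3,4$:

| | high for $X=$ | low for $X=$ |
|---|---|---|
| (i) | $\emptyset$ | $\{z_1\}$ |
| (ii) | $\{z_0,z_1\}$ | $\{z_0,z_i\}$ |
| (iii) | $\{q_c,q'_c\}\cup Z$ | $\{q_c,z_1\}$ and $\{q'_c,z_1\}$ |

Let $e_0,e_1$ be the activations of the children. The activation of $o_w$ has the form

$$\phi_0(e_0)+\phi_1(e_1)-\Bigl(\theta+\sum_{i=0}^4\omega_iz_i\Bigr),$$

where each $\phi_c$ is a multiple of $E$. Call the bracketed term the *threshold*.

*From an old solution to a new one.* Let $H$ exceed the absolute activation of every old sink on $\mathbf 0$ and on every stimulus in an old demand. Replace the activation $e$ of $o_{wc}$ by

$$d\,\bigl(e-3H(1-y_c)+2H(q_c+q'_c)\bigr),\qquad d>0.$$

When $y_c=1$ and $q_c=q'_c=0$, this has the sign of $e$. When $y_c=0$, it is positive if $q_c=q'_c=1$ and negative otherwise.

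Take $\phi_c=(14/\kappa)E$, where $\kappa$ is a positive value of $E$. For large $d$, a high child contributes at least 14, and a low child contributes a number in $[0,\frac14]$.

Take $\theta=-1$ and $(\omega_0,\dots,\omega_4)=(-2,2,4,4,4)$. In every new low demand, both children are low and the threshold is 1. In every new high demand, either the threshold is $-1$, or it is 13 and a child is high. So all demands are met.

*From a new solution to an old one.* Fix $w$. Let $B$ be the value of $\phi_0(e_0)+\phi_1(e_1)$ on $\mathbf 0+\emptyset$, and put $\omega=\omega_1$. The children do not read the $z_i$. So (i) gives

$$\theta<B<\theta+\omega,$$

and in particular $\omega>0$. Row (ii) gives $\omega_i>\omega$ for $i=2,3,4$. The threshold $\Theta$ obtained by switching on $Z$ therefore satisfies

$$\Theta>\theta+4\omega>B+3\omega.$$

The posts $q_c,q'_c$ affect only child $c$, and they enter its activation additively. By (iii), either one alone increases $\phi_c(e_c)$ by less than $\omega$, while both together increase it by more than $3\omega$. Lemma 12, applied to each child, gives

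$$\mu:=\inf\phi_0+\inf\phi_1\ge B-2\omega.$$

Put $\psi_c=\phi_c-\inf\phi_c\ge0$ and $\zeta=\theta+\omega-\mu$. Then $\zeta<3\omega$.

Each low demand in the first table says $\psi_0(e_0)+\psi_1(e_1)<\zeta$, so both terms are below $\zeta$. Each high demand in that table says

$$\psi_0(e_0)+\psi_1(e_1)>\Theta-\mu>\zeta+3\omega>2\zeta.$$

In the latter case, child $1-c$ has the same activation as in the accompanying low demand, so its term is below $\zeta$. Hence $\psi_c(e_c)>\zeta$.

Now fix $y_c=1$ and $q_c=q'_c=0$ in $o_{wc}$, which gives a node of the old architecture. We have shown that $\psi_c(e_c)>\zeta$ on all its old high demands, and $\psi_c(e_c)<\zeta$ on all its old low demands. Since $\psi_c$ is monotone, some real number strictly separates these two finite sets of activations. Shift the bias, and negate the activation if necessary, to obtain the required signs. No other node is affected, because $o_{wc}$ is a sink of the old architecture. □

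**Proof of Theorem 2.** Choose $m$ and $k$ as for Theorem 1. Apply Lemma 6, then Lemma 11, then Lemma 13 $h+3$ times. The result has one output and $O(k+h)=O(\log n)$ input posts. It has $|A|=O(M+k^22^k)$ and $t=O(2^k+(h+1)2^h)$. Both are $\tilde O(n)$, and so is the time needed to list the instance. □

### Consequences

**Proof of Corollary 3.** By (F2), choose $L\in\mathrm{NTIME}(n^2)\setminus\mathrm{NTIME}(n^2/\log n)$. Either reduction runs in time $O(n\log^{c_1}n)$ for some $c_1$. An algorithm of time $O(s^2/\log^cs)$ would, by (F1), place $L$ in $\mathrm{NTIME}(n^2\log^{2c_1+c_0-c}n)$. This is impossible when $c\ge2c_1+c_0+1$. □

**Proof of Corollary 4.** We use the instances described by (3), and may assume that $\varepsilon$ is small and $n$ is large.

(a) The upper bound was shown in the proof of Theorem 1. Let $d\ge\max(C,1)$ be an integer. Choose $L\in\mathrm{NTIME}(n^{d+1})\setminus\mathrm{NTIME}(n^{d+1-\varepsilon/2})$. Take $m=\lceil\log_2n\rceil$ and $k=d\log_2n+O(1)$. Then $|A|=\tilde O(n)$, while $t$ and $s$ are $\tilde O(n^d)$. The supposed algorithm would accept $L$ in time $\tilde O(n^{d+1-\varepsilon})$, which by (F1) is a contradiction.

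(b) Choose $L\in\mathrm{NTIME}(n^{1+\gamma})\setminus\mathrm{NTIME}(n^{1+\gamma-\varepsilon/2})$. Take $k=\lfloor\gamma\log_2n\rfloor-5$ and $m=\log_2n+O(1)$, with $m$ large enough for Lemma 6. Then $n\le s=\tilde O(n)$, and the fan-in is at most $k+5\le\gamma\log_2s$. The supposed algorithm would accept $L$ in time $\tilde O(n^{1+\gamma-\varepsilon})$, again a contradiction. □

**Proof of Proposition 5.** An SAFns configuration takes $O(|A|)$ bits [12].

For LSFns, fix a solution and a node of fan-in $d$. Its behaviour on the items is described by a feasible system of $t$ inequalities $\pm(w_0+\sum w_i\alpha_i)\ge1$ in $d+1$ variables. A minimal nonempty face of a polyhedron is the full solution set of some of its inequalities taken as equations [17, Theorem 8.4]. At most $d+1$ of these equations are needed.

The certificate names the corresponding items and signs for every node, using $\tilde O(|A|\log 2t)=\tilde O(s)$ bits. The verifier visits the nodes in topological order. At each node it finds any solution of the named equations by Gaussian elimination, and evaluates the node on all items. Finally it checks the responses. □

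## References

[1] M. Abrahamsen, L. Kleist, and T. Miltzow. Training neural networks is ∃ℝ-complete. In *Advances in Neural Information Processing Systems*, 2021.

[2] A. Adachi, S. Iwata, and T. Kasai. Some combinatorial game problems require Ω(nᵏ) time. *Journal of the ACM*, 31:361–376, 1984.

[3] V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic.* Academic Press, 1965.

[4] D. Bertschinger, C. Hertrich, P. Jungeblut, T. Miltzow, and S. Weber. Training fully connected neural networks is ∃ℝ-complete. In *Advances in Neural Information Processing Systems*, 2023.

[5] A. Blum and R. L. Rivest. Training a 3-node neural network is NP-complete. *Neural Networks*, 5:117–127, 1992.

[6] P. Chapdelaine and E. Grandjean. Lower bounds and complete problems in nondeterministic linear time and sublinear space complexity classes. arXiv:cs/0606058, 2006.

[7] K. Gitina, S. Reimer, M. Sauer, R. Wimmer, C. Scholl, and B. Becker. Equivalence checking of partial designs using dependency quantified Boolean formulae. In *International Conference on Computer Design*, 2013.

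[8] E. Grandjean. A nontrivial lower bound for an NP problem on automata. *SIAM Journal on Computing*, 19:438–451, 1990.

[9] Y. Gurevich and S. Shelah. Nearly linear time. In *Logic at Botik '89*, LNCS 363, Springer, 1989.

[10] T. Hankala, M. Hannula, J. Kontinen, and J. Virtema. Complexity of neural network training and ETR: Extensions with effectively continuous functions. arXiv:2305.11833, 2023.

[11] H. Jahanjou, E. Miles, and E. Viola. Local reductions. arXiv:1311.3171, 2013.

[12] J. S. Judd. *Complexity of Connectionist Learning with Various Node Functions.* COINS Technical Report 87-60, University of Massachusetts, Amherst, 1987.

[13] P. Koiran and E. D. Sontag. Neural networks with quadratic VC dimension. *Journal of Computer and System Sciences*, 54:190–198, 1997.

[14] G. L. Peterson and J. H. Reif. Multiple-person alternation. In *Symposium on Foundations of Computer Science*, 1979.

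[15] A. Polishchuk and D. A. Spielman. Nearly-linear size holographic proofs. In *Symposium on Theory of Computing*, 1994.

[16] A. Z. Salamon and M. Wehar. Superlinear lower bounds based on ETH. In *Symposium on Theoretical Aspects of Computer Science*, 2022.

[17] A. Schrijver. *Theory of Linear and Integer Programming.* Wiley, 1986.

[18] J. I. Seiferas, M. J. Fischer, and A. R. Meyer. Separating nondeterministic time complexity classes. *Journal of the ACM*, 25:146–167, 1978.

[19] J. Šíma. Loading deep networks is hard. *Neural Computation*, 6:842–850, 1994.

[20] R. Williams. Time-space tradeoffs for counting NP solutions modulo integers. *Computational Complexity*, 17:179–219, 2008.
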